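# Sharp minimax constants for regression with bounded derivatives on closed Riemannian manifolds of large dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimax mean integrated squared error for a regression function whose $s$-th covariant derivative is bounded, on a closed connected Riemannian manifold of dimension $d$. The errors are Gaussian, and the design density is known, continuous and positive. As the sample size grows, the risk equals an explicit expression of Pinsker type, up to a factor which tends to 1 as $d\to\infty$, uniformly over manifolds and designs. For Lipschitz functions this factor is $1-O(1/d)$, which determines the sample size needed for a small target risk up to an absolute constant. On isotropy irreducible spaces with uniform design, Pinsker's lower bound holds for Lipschitz functions at every sample size, up to a factor $1-O(d^{-1/2})$. The nearly least favourable Lipschitz function is the signed distance to the nodal set of a Gaussian random wave.

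*Index Terms* — **Nonparametric regression, Minimax risk, Pinsker constant, Riemannian manifolds, Nodal sets.**

## 1 Introduction

Pelletier [13] constructed a kernel regression estimator on a closed Riemannian manifold of dimension $d$. He showed that its mean integrated squared error (MISE) is $O(n^{-4/(d+4)})$ for twice continuously differentiable functions. This is the case $s=2$ of the optimal Euclidean rate $n^{-2s/(2s+d)}$ [15]. When $d$ is large, however, the rate says little about the amount of data required: an unspecified factor 2 in the risk is a factor $2^{1+d/(2s)}$ in the sample size. One needs the constant, and one needs to know what happens before the asymptotic regime sets in.

Exact constants are classical in two situations. For integrated loss and an *integrated* bound on the derivative, they come from Pinsker's theorem [14], which has been extended to regression [12], to manifolds (see [3]) and to general domains [2]. For uniform loss and a *pointwise* bound, they are due to Korostelev [9] and Donoho [7]. The usual setting of kernel smoothing combines integrated loss with a pointwise bound. To our knowledge, the constant has not been evaluated there, even for Lipschitz functions on a flat torus.

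The closest results are those of Bizeul and Klartag [5], who study Lipschitz regression under log-concave designs. For the Gaussian design they find the risk up to an absolute factor when $d^5\le n\le e^{c\sqrt d\log d}$. Rates for infinite product designs are studied in [1, 10].

In this paper we show that, in large dimension, a pointwise bound on the derivative is worth no more than an integrated one. For Gaussian errors and a known design, we prove the following.

i) On every closed connected manifold with a continuous positive design density, and for every integer $s\ge1$, the minimax MISE lies asymptotically in $n$ between $(1-\delta_s(d))Q_n$ and $Q_n$. Here $Q_n$ is explicit, and $\delta_s(d)\to0$ as $d\to\infty$.

ii) For $s=1$ one can take $\delta_1(d)=C/d$. The sample size needed for a small target risk is therefore determined up to an absolute factor, in all dimensions.

iii) For $s=1$ and a uniform design on an isotropy irreducible space, such as a sphere, a rotation group or a Grassmannian, the risk is at least $1-C/\sqrt d$ times Pinsker's spectral functional for every $n$. This bound is attained, to first order, when the signal-to-noise ratio is bounded and the functional is small compared with the noise variance.

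The difficulty lies in the lower bounds. Pinsker's least favourable prior is a Gaussian field, whose gradient has about the right size at most points but not at all points. Random series are modified so as to become Lipschitz in [5, 10], where constant factors may be lost. We replace the field by the signed distance to its zero set. This function is automatically Lipschitz, and we prove that it differs from the field by a relative mean squared error $O(1/d)$. The use of distance functions and tube volumes in spectral questions goes back to work such as Buser's [6]. A related theorem of E. Milman [11] says that, under nonnegative Ricci curvature, Lipschitz functions saturate the Poincaré inequality up to an absolute factor.

Section 2 gives the model, the assumptions and the classical results that we use. In Section 3 we prove the theorem on nodal sets, deduce the bounds for finite $n$, and then treat general manifolds and higher derivatives. Section 4 discusses kernel estimators and the limits of the results.

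## 2 Definitions and assumptions

Let $(M,g)$ be a closed connected Riemannian manifold of dimension $d$, with volume measure $v_g$. Put $\mu=v_g/v_g(M)$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. We observe
$$Y_i=r(X_i)+\sigma\xi_i,\qquad i=1,\dots,n,$$
where $\sigma>0$, the $X_i$ are i.i.d. with density $f$ with respect to $v_g$, and the $\xi_i$ are i.i.d. standard normal and independent of the design.

For an integer $s\ge1$ and $L>0$, let $\mathcal F_s(L)$ be the set of $r\in W^{s,\infty}(M)$ with $|\nabla^sr|\le L$ almost everywhere. Tensors carry their usual Riemannian (Hilbert–Schmidt) norm. Thus $\mathcal F_1(L)$ is the set of all $L$-Lipschitz functions. The minimax MISE is
$$R_n=\inf_{r_n}\ \sup_{r\in\mathcal F_s(L)}\mathbb E\|r_n-r\|^2 ,$$
where the estimator $r_n$ may depend on $(M,g)$, $f$, $\sigma$, $s$ and $L$. We use one of two assumptions:

**(A1)** $f$ is continuous and positive.

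**(A2)** $f$ is constant and $M$ is isotropy irreducible, i.e. its full isometry group acts transitively and the stabilizer of a point $p$ acts irreducibly on $T_pM$.

The letters $C,c$ denote positive absolute constants, and $C_s,C_q$ depend only on their subscripts. Their values may change from line to line.

Let $\omega_d$ be the volume of the Euclidean unit ball. Under (A1), define
$$\beta=\frac{\omega_d}{(2\pi)^d}\frac{sd}{(d+s)(d+2s)},\qquad h_n(p)=\Big(\frac{\beta\sigma^2}{nL^2f(p)}\Big)^{\frac1{2s+d}},\qquad Q_n=\Big(1+\frac{2s}d\Big)L^2\int_Mh_n^{2s}\,d\mu. \tag{1}$$

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$, with real eigenfunctions $\varphi_j$ orthonormal in $L^2(\mu)$. Put $N(\lambda)=\#\{j:\lambda_j\le\lambda\}$. For $\Lambda>0$, put $w_j=(1-\sqrt{\lambda_j/\Lambda})_+$. Pinsker's functional is
$$P(\varepsilon)=\min_{\Lambda>0}\Big\{\frac{L^2}\Lambda+\varepsilon\sum_{j\ge0}w_j^2\Big\}=\max\Big\{\varepsilon+\sum_{j\ge1}\frac{\varepsilon\tau_j}{\varepsilon+\tau_j}:\ \tau_j\ge0,\ \sum_{j\ge1}\tau_j\lambda_j\le L^2\Big\}. \tag{2}$$
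The equality is classical ([14], [18, Chapter 3]). The optimum satisfies
$$\tau_j=\varepsilon\big(\sqrt{\Lambda/\lambda_j}-1\big)_+,\qquad\sum_{j\ge1}\tau_j\lambda_j=L^2,\qquad P(\varepsilon)=\varepsilon\sum_{j\ge0}w_j. \tag{3}$$
The function $P$ is increasing and concave, and $P(t\varepsilon)\le tP(\varepsilon)$ for $t\ge1$.

We shall use three further classical results.

**(T1)** *Heintze–Karcher inequality* [8]. Suppose that $\mathrm{Ric}\ge0$, and let $Z$ be a hypersurface with unit normal $\nu$. Up to the first focal point on either side, the Jacobian of $(y,t)\mapsto\exp_y(t\nu)$ is at most $(1+t\,\mathrm{div}\,\nu/(d-1))_+^{d-1}$.

**(T2)** *Kac–Rice formula* [4, Chapter 6]. Let $G$ be a centered Gaussian element of a finite-dimensional space of smooth functions, with $(G(p),\nabla G(p))$ nondegenerate at each $p$. Then 0 is almost surely a regular value. For measurable $F\ge0$,
$$\mathbb E\int_{G=0}F(y,G)\,dA(y)=\int_M\frac{\mathbb E\big[|\nabla G(p)|F(p,G)\mid G(p)=0\big]}{\sqrt{2\pi\,\mathbb EG(p)^2}}\,dv_g(p).$$
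In this setting the identity is the coarea formula, applied to the two projections of $\{(G,y):G(y)=0\}$.

**(T3)** *Talagrand's inequality* [17]. Let $\gamma$ be a Gaussian law on a separable Hilbert space, whose covariance has operator norm at most $\kappa$. Then $W_2(\pi,\gamma)^2\le2\kappa\,\mathrm{KL}(\pi|\gamma)$ for every law $\pi$. We also use that the mean of a law and the square root of its total variance are 1-Lipschitz for the Wasserstein distance $W_2$.

The next proposition collects what we need from (A2). Parts (i) and (ii) are well known (see [16] for (ii)).

**Proposition 2.1** *Assume (A2). Then:*

*(i) $\mathrm{Ric}\ge0$.*

*(ii) If $\lambda$ is an eigenvalue of multiplicity $m$, then $\sum_{\lambda_j=\lambda}\varphi_j^2=m$ and $\sum_{\lambda_j=\lambda}d\varphi_j\otimes d\varphi_j=(m\lambda/d)\,g$.*

*(iii) If $d\ge48$, then $N(\lambda)-1\le12N(4\lambda)/d$ for all $\lambda>0$.*

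**Proof**

Every isometry-invariant symmetric 2-tensor is a constant multiple of $g$. Taking traces and integrating gives (ii). It also follows that $M$ is Einstein. Since $M$ has nonzero Killing fields, Bochner's theorem gives (i).

For (iii), choose Killing fields $K_i$ which form an orthonormal basis for an invariant inner product on the Lie algebra of the isometry group. The tensor $\sum K_i\otimes K_i$ is invariant. After scaling, we therefore have $|\nabla u|^2=\sum(K_iu)^2$ and $\Delta=\sum K_i^2$.

Let $V_\lambda=\mathrm{span}\{\varphi_j:\lambda_j\le\lambda\}$. On $V_\lambda\otimes V_\lambda$, the self-adjoint operator $-\sum(K_i\otimes1+1\otimes K_i)^2$ is at most $4\lambda$. Multiplication of functions intertwines it with $-\Delta$. Hence $V_\lambda\cdot V_\lambda\subset V_{4\lambda}$.

Let $J=\{j:\lambda/4<\lambda_j\le\lambda\}$, and suppose that $m=\#J\ge1$. Fix $p\in M$ and set
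$$u=\frac1m\sum_J\varphi_j(p)\varphi_j,\qquad z=\frac1m\sum_J\lambda_j^{-1}\varphi_j(p)\varphi_j.$$
Then $u(p)=1$, $\|u\|^2=1/m$ and $-\Delta z=u$. By (ii) and the Cauchy–Schwarz inequality, $|\nabla u|^2\le\lambda/d$ and $|\nabla z|^2\le4/(\lambda d)$. Thus
$$\int u^4d\mu=3\int u^2\langle\nabla u,\nabla z\rangle d\mu\le\frac6{dm}.$$
Since $u^2\in V_{4\lambda}$, (ii) also gives $1=u(p)^4\le N(4\lambda)\int u^4d\mu$. Therefore $N(\lambda)-N(\lambda/4)\le6N(4\lambda)/d$.

Statement (iii) is trivial when $N(\lambda)=1$. If it holds at $\lambda/4$ and $N(\lambda)\ge2$, then
$$N(\lambda)-1\le\frac{12}dN(\lambda)+\frac6dN(4\lambda)\le\frac12\big(N(\lambda)-1\big)+\frac6dN(4\lambda).$$
The result follows by induction. □

**Example 2.2** With their standard metrics, spheres, projective spaces, Grassmannians, rotation groups and compact simple Lie groups are isotropy irreducible. So are their Cartesian powers, because the factors may be permuted. In particular, the flat torus $\mathbb R^d/\ell\mathbb Z^d$ is isotropy irreducible.

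**Example 2.3** Let $M$ be the unit sphere $S^d$, and take $L^2=d=\lambda_1$. Let $m_k$ be the multiplicity of the eigenvalue $k(k+d-1)$, and put $v_k=d/(k(k+d-1))$. In (2), take $\Lambda$ equal to this eigenvalue on the left, and spread $\tau$ evenly over its eigenspace on the right. This gives, for $k\ge1$,
$$\frac{v_k}{1+v_k/(\varepsilon m_k)}\le P(\varepsilon)\le v_k+\varepsilon(m_0+\dots+m_{k-1}). \tag{4}$$
As $d\to\infty$, we have $m_k\sim d^k/k!$ for fixed $k$. For fixed $\kappa>0$, we have $d^{-1}\log m_{\lfloor\kappa d\rfloor}\to(1+\kappa)\log(1+\kappa)-\kappa\log\kappa$.

## 3 Minimax properties

We first show in Theorem 3.1 that a random wave is close to a multiple of the signed distance to its nodal set. This leads to the bounds for finite $n$ in Theorem 3.2. Theorem 3.4 provides local priors for every $s$, from which the result on general manifolds follows in Theorem 3.5.

**Theorem 3.1 (Distance to the nodal set.)** *Assume (A2). Let $G=\sum\sqrt{\tau_j}\,\zeta_j\varphi_j$, with $\zeta_j$ i.i.d. standard normal. Suppose that $\tau_j$ depends only on $\lambda_j$, vanishes unless $\Lambda/16<\lambda_j\le\Lambda$, and satisfies $\sum\tau_j\lambda_j=L^2$. Let $D$ be the distance to $\{G=0\}$, let $T_0=(2048\log d)^{1/2}$, and set*
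$$U=L\,\mathrm{sign}(G)\min\big(D,\,T_0/\sqrt\Lambda\big).$$
*Then $U$ is $L$-Lipschitz, and*
$$\Lambda\,\mathbb E\|U-G\|^2+\mathbb E\|\nabla U-\nabla G\|^2\le\frac{CL^2}d, \tag{5}$$
$$\mathbb E\|U\|^2\ge\Big(1-\frac Cd\Big)\frac{L^2}\Lambda. \tag{6}$$

**Proof**

The nodal set is nonempty because $\int G\,d\mu=0$. Any path between points of opposite signs meets it, so $U$ is $L$-Lipschitz. The inequalities are trivial for bounded $d$, so we take $d$ large. By rescaling the metric and the field, we may assume that $\Lambda=L=1$. The law of $G$ is invariant under isometries, so expectations at a fixed point equal their averages over $M$.

*The field at one point.* By Proposition 2.1(ii), $\mathbb EG(p)^2$ is a constant in $[1,16]$, and $\nabla G(p)$ has covariance $I/d$. Differentiating the first identity gives $\mathbb E[G\nabla G]=0$. Differentiating the second shows that $\mathbb E[\nabla^2G(e_1,e_2)\,\partial_{e_3}G]$ is antisymmetric in $(e_2,e_3)$. It is also symmetric in $(e_1,e_2)$, so it vanishes. Hence $\nabla G(p)$ is independent of $(G(p),\nabla^2G(p))$.

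Bochner's formula and $\mathrm{Ric}\ge0$ give $\mathbb E|\nabla^2G|^2\le\mathbb E(\Delta G)^2\le1$. By irreducibility, for every unit vector $e$,
$$\mathbb E|\nabla^2G\,e|^2\le1/d. \tag{7}$$

On the unit tangent bundle, put $a(e)=(\mathbb E\,\nabla^2G(e,e)^2)^{1/2}$. Let $H$ be a fixed symmetric matrix, and let $e$ be uniform on the sphere. The $L^q$ norm of $\langle He,e\rangle$ is at most $C_q(|\mathrm{tr}H|+|H|)/d$. To see this, write a standard Gaussian vector as $|z|e$ and use the moment bounds for $\langle Hz,z\rangle$. By Jensen's inequality it follows that, for the normalized Liouville measure and $q\ge2$,
$$\|a\|_{L^q}\le C_q/d. \tag{8}$$

*The field along a geodesic.* Fix $p$ and a unit vector $\nu\in T_pM$. Let $\gamma(t)=\exp_p(t\nu)$, and identify the tangent spaces along $\gamma$ by parallel transport. Put $H(t)=\nabla^2G(\gamma(t))$ and
$$W(t)=\nabla G(\gamma(t))-\nabla G(p)=\int_0^tH(u)\nu\,du .$$
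By (7), $\mathbb E|W(t)|^2\le t^2/d$. Given $\nabla G(p)=\rho\nu$, the vector $W(t)$ is thus Gaussian with total variance at most $t^2/d$. Its conditional mean is $d\rho\,\mathbb E[W(t)\,\partial_\nu G(p)]$.

Since $H(u)$ is independent of $\nabla G(\gamma(u))$,
$$\mathbb E[H(u)\nu\;\partial_\nu G(p)]=-\int_0^u\mathbb E\big[H(u)\nu\,\langle H(u')\nu,\nu\rangle\big]du'.$$
By (7), the norm of the conditional mean is therefore at most
$$\rho\sqrt d\,|t|\int_{-|t|}^{|t|}a(\gamma'(u))\,du.$$
Conditioning also on $G(p)=0$ leaves this mean unchanged and reduces the covariance.

From now on, let $\rho=|\nabla G(p)|$ and $\nu=\nabla G(p)/\rho$. The direction $\nu$ is uniform, and independent of $\rho$ and $G(p)$. By homogeneity and the invariance of the Liouville measure under the geodesic flow, (8) applies to $a(\gamma'(u))$ for each $u$. Consequently
$$\mathbb E\big[|W(t)|^q\mid\rho\big]^{1/q}\le C_q\frac{|t|+\rho t^2}{\sqrt d}, \tag{9}$$
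with or without the condition $G(p)=0$. We also have
$$G(\gamma(t))=G(p)+\rho t+\int_0^t\langle W(u),\nu\rangle du. \tag{10}$$

*The tail of $D$.* Let $1\le T\le T_0$. If $D(p)\ge T$, then $G\circ\gamma$ does not change sign on $[-T,T]$. By (10), one of the following events then occurs:
$$\rho<\tfrac12,\qquad|G(p)|\ge T/4,\qquad\int_{-T}^T|W(u)|\,du\ge T/4 .$$
Their probabilities are at most $Ce^{-cd}$, $2e^{-T^2/512}$ and $C(T^2/\sqrt d)^{10}$ respectively, the last by (9) with $q=10$. As $e^{-T_0^2/512}=d^{-4}$, we obtain
$$\mathbb P(D(p)\ge T)\le Ce^{-T^2/512},\qquad0\le T\le T_0. \tag{11}$$

*Integration over a tube.* Put $E=|U-G|+|\nabla U-\nabla G|$. Almost every $x$ with $D(x)<T_0$ has a unique nearest zero $y$. Define $\rho,\nu,\gamma,W$ as above, with $y$ in place of $p$. Then $x=\gamma(t)$ with $t=U(x)$, and $\nabla U(x)=\gamma'(t)$. By (10),
$$E(x)\le\widetilde E(y,t):=(1+|t|)|\rho-1|+|W(t)|+\int_{-|t|}^{|t|}|W(u)|\,du.$$

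We have $\mathrm{div}\,\nu=S/\rho$, where $S=\Delta G-\nabla^2G(\nu,\nu)$. Distinguishing the cases $\rho\ge1/2$ and $\rho<1/2$ in (T1), we bound the Jacobian by
$$\bar J=\max\Big(1,\frac1{2\rho}\Big)^{d-1}e^{2|tS|}.$$
So (T2) gives, for $1\le T\le T_0$,
$$\mathbb E[E^q;D<T]\le\int_{-T}^T\mathbb E\big[\rho\,\bar J\,\widetilde E(p,t)^q\mid G(p)=0\big]dt.$$

Given $G(p)=0$ and $\nabla G(p)$, the variable $S$ is centered Gaussian with variance at most 4. The conditional mean of $e^{4|tS|}$ is thus at most $2e^{32t^2}$. By the Cauchy–Schwarz inequality given $\rho$, and by (9), the integrand is at most
$$C_qT^{3q}e^{16T^2}\,\mathbb E\Big[\rho\max\Big(1,\frac1{2\rho}\Big)^{d-1}\Big(|\rho-1|+\frac{1+\rho}{\sqrt d}\Big)^q\Big].$$

Now $d\rho^2$ has the $\chi^2_d$ law, so the event $\rho\ge1/2$ contributes at most $C_qd^{-q/2}$ to this expectation. The density of $\rho$ is at most $C\sqrt d\,e^{d/2}\rho^{d-1}$. Hence the event $\rho<1/2$ contributes at most $C_q\sqrt d\,(\sqrt e/2)^d\le C_qd^{-q/2}$. We have proved that
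$$\mathbb E[E^q;D<T]\le C_q\,d^{-q/2}e^{17T^2},\qquad1\le T\le T_0, \tag{12}$$
where the exponent 17 does not depend on $q$.

*Proof of Eq. (5).* Let $q\ge4$, and let $k\ge1$ be an integer. Hölder's inequality, (11) and (12) give
$$\mathbb E\big[E^2;\,k-1\le D<\min(k,T_0)\big]\le\frac{C_q}d\exp\Big(\frac{34k^2}q-\frac{(k-1)^2}{1024}\Big).$$
For $q=10^5$, the sum over $k$ is at most $C/d$. On $\{D\ge T_0\}$ we have $E\le T_0+|G|+|\nabla G|$ almost everywhere, and this event has probability at most $Cd^{-4}$. It contributes at most $Cd^{-2}\log d$.

*Proof of Eq. (6).* We have $\mathbb E\|\nabla G\|^2=1$ and $\mathbb E\|\nabla U\|^2=\mathbb P(D<T_0)\ge1-Cd^{-4}$. Expanding the second square in (5), we find
$$1-\frac Cd\le\mathbb E\int\langle\nabla U,\nabla G\rangle d\mu=-\mathbb E\int U\Delta G\,d\mu\le(\mathbb E\|U\|^2)^{1/2}.$$
□

**Theorem 3.2 (Minimax MISE at every sample size.)** *Assume (A2) and $s=1$. Put $P_n=P(\sigma^2/n)$ and $B=1+L^2/(\lambda_1\sigma^2)$. For all $n\ge2$,*
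$$\Big(1-\frac C{\sqrt d}\Big)P_n\le R_n\le P\Big(\frac{2B\sigma^2}{n-1}\Big). \tag{13}$$
*If $\eta=(BP_n/\sigma^2)^{1/2}\le1/4$, then also*
$$R_n\le(1+8\eta)P_n. \tag{14}$$
*Both upper bounds hold over the larger class $\{r:\|\nabla r\|\le L\}$. In particular, both minimax risks are $(1+o(1))P_n$ along any sequence of problems with $d\to\infty$ and $\eta\to0$.*

**Proof**

*Upper bounds.* Let $\tilde r$ be an estimator based on the first $k<n$ observations. Given these observations,
$$\hat\theta_j=\int\tilde r\varphi_j\,d\mu+\frac1{n-k}\sum_{i>k}(Y_i-\tilde r(X_i))\varphi_j(X_i)$$
is unbiased for $\theta_j=\int r\varphi_j\,d\mu$. The estimator $\sum w_j\hat\theta_j\varphi_j$ has squared bias at most $\sum\lambda_j\theta_j^2/\Lambda\le L^2/\Lambda$. Since $\sum w_j^2\varphi_j^2$ is constant, its integrated variance is at most $(\sigma^2+\|\tilde r-r\|^2)\sum w_j^2/(n-k)$. By (2),
$$R_n\le P\Big(\frac{\sigma^2+R_k}{n-k}\Big). \tag{15}$$

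The constant estimator $Y_1$ gives $R_1\le\sigma^2+2L^2/\lambda_1$. With $k=1$, this proves the upper bound in (13).

For (14), take $k=\lceil\eta n\rceil+1$. Since $P_n\ge\sigma^2/n$, we have $\eta n\ge1/\eta\ge4$, so $k\le2\eta n$. The bound just proved gives $R_k\le2BP_n/\eta=2\eta\sigma^2$. Then (15) yields $R_n\le P_n(1+2\eta)/(1-2\eta)\le(1+8\eta)P_n$. These arguments use only $\|\nabla r\|\le L$.

*Lower bound.* We may take $d$ large. Put $\varepsilon=\sigma^2/n$, and let $\Lambda,\tau_j,w_j$ be as in (3). Set
$$J=\{j:\Lambda/16<\lambda_j<\Lambda\},\qquad P'=\varepsilon\sum_Jw_j.$$
We have $w_j\ge1/2$ when $\lambda_j\le\Lambda/4$. Proposition 2.1(iii) therefore gives
$$P_n-\varepsilon-P'\le\varepsilon\big(N(\Lambda/16)-1\big)\le\frac{24}dP_n. \tag{16}$$
It suffices to show that $R_n\ge\varepsilon+(1-C/\sqrt d)P'$.

Let $G=\sum_J\sqrt{\tau_j}\zeta_j\varphi_j$, and note that $\tau_j\le3\varepsilon$ on $J$. The quantity $L'^2=\sum_J\tau_j\lambda_j$ is at most $L^2$, and at most $\Lambda P'$. Theorem 3.1, applied with $L'$, provides $U\in\mathcal F_1(L)$ with
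$$b^2:=\mathbb E\|U-G\|^2\le CP'/d.$$
If $J$ is empty, take $U=G=0$.

Consider the prior $r=U+z$, where $z$ is an independent centered normal constant whose variance tends to infinity. Split the loss into the error on the mean of $r$ and the error on its centered part $U^\circ=U-\int U\,d\mu$. Even if $G$ is revealed, the Bayes risk of the first part tends to $\varepsilon$. For the second part we reveal $z$, so that the data become $\mathcal D=(X_i,U(X_i)+\sigma\xi_i)_{i\le n}$. Since $\|U^\circ-G\|\le\|U-G\|$, the square root of its Bayes risk is at least
$$\big(\mathbb E\|G-\mathbb E[G|\mathcal D]\|^2\big)^{1/2}-b.$$

Compare this experiment with the one in which the regression function is $G$ itself. The divergence between the two joint laws of $(G,\mathcal D)$ is $b^2/(2\varepsilon)$. By the chain rule, this also bounds the mean divergence between the two posterior laws of $G$.

The posterior in the second experiment is Gaussian. With $\varphi=(\varphi_j)_{j\in J}$, its covariance is
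$$\Sigma=\Big(\mathrm{diag}(\tau_j^{-1})+\sigma^{-2}\sum_i\varphi(X_i)\varphi(X_i)^\top\Big)^{-1}\le3\varepsilon I.$$
By (T3), the mean squared $W_2$ distance between the two posteriors is at most $3b^2$. By convexity of the trace of the inverse, $\mathbb E\,\mathrm{tr}\,\Sigma\ge\sum_J(\tau_j^{-1}+\varepsilon^{-1})^{-1}=P'$. Therefore
$$R_n\ge\varepsilon+\big(\sqrt{P'}-(1+\sqrt3)b\big)_+^2\ge\varepsilon+\Big(1-\frac C{\sqrt d}\Big)P'.$$
□

**Corollary 3.3** *Let $M=S^d$ with uniform design, let $s=1$ and $L^2=d$, and fix $\sigma$. Let $d\to\infty$.*

*(i) If $n=\lfloor d^\gamma\rfloor$, where $\gamma>0$ is not an integer, then $R_n\to1/\lceil\gamma\rceil$.*

*(ii) If $d^{-1}\log n\to(1+\kappa)\log(1+\kappa)-\kappa\log\kappa$, where $\kappa>0$, then $dR_n\to1/(\kappa(1+\kappa))$.*

**Proof**

Combine (13) and (4). For (i), take $k=\lceil\gamma\rceil$. For (ii), take $k=\lfloor\kappa'd\rfloor$, with $\kappa'>\kappa$ in the lower bound and $\kappa'<\kappa$ in the upper bound, and let $\kappa'\to\kappa$. □

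We now turn to general manifolds. From here on, $D^k$ denotes the Euclidean derivative of order $k$, and
$$\delta_1(d)=C/d,\qquad\delta_s(d)=C_s\,d^{-1/(8s+8)}\quad(s\ge2).$$

**Theorem 3.4 (Local priors.)** *Let $s\ge1$. For every sufficiently large $\ell$, there exist a centered Gaussian field $G$ on $[0,\ell]^d$ and a function $U$, defined on the same probability space, such that:*

*(a) $|D^sU|\le1$, and $|D^kU|$ is bounded for $0\le k<s$ by a constant depending only on $s$ and $d$;*

*(b) at every point, $\mathbb E(U-G)^2\le\delta_s(d)$ and $1-\delta_s(d)\le\mathbb EU^2\le C$;*

*(c) the covariance operator of $G$ on $L^2([0,\ell]^d,dx)$ has norm at most $32(2\pi)^d/\omega_d$.*

**Proof**

*The case $s=1$.* Apply Theorem 3.1 on $\mathbb R^d/\ell\mathbb Z^d$, with $\Lambda=L=1$ and with $\tau_j$ constant on $1/16<\lambda_j\le1$. This gives (a) and (b). For large $\ell$, the number $m$ of these eigenvalues is at least $\frac12\omega_d(\ell/2\pi)^d$. The covariance operator has norm $\ell^d\,\mathbb EG^2/m$, and $\mathbb EG^2\le16$. This gives (c).

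*The case $s\ge2$.* Let $G$ be the stationary field on $\mathbb R^d$ whose spectral measure is the law of a uniform point $\xi$ of the unit ball. It has variance 1, its paths are entire functions, and it satisfies (c). Put
$$\alpha=d^{-1/(4s+4)},\qquad R=\alpha^2\sqrt d,\qquad\mathcal B=\Big\{x:\max_{1\le k\le s}|D^kG(x)|\ge1+2\alpha\Big\}.$$
We first show that
$$\mathbb P\big(\mathrm{dist}(x,\mathcal B)\le3R\big)\le C_s\alpha. \tag{17}$$

Fix $1\le k\le s$. For unit vectors $e_1,\dots,e_j$, let $F_j(e_1,\dots,e_j)=\partial_{e_1}\cdots\partial_{e_j}D^kG(x)$. For a unit vector $e$ we have $\mathbb E\langle\xi,e\rangle^{2j}\le(2j/d)^j$. For a unit $k$-tensor $T$ we have $\langle\xi^{\otimes k},T\rangle^2\le\sum_I\langle\xi,T_I\rangle^2$, where the vectors $T_I$ are obtained by fixing $k-1$ indices. Hölder's inequality then gives
$$\mathbb E|F_j|^2\le(2j/d)^j,\qquad\mathbb E\langle F_j,T\rangle^2\le\big((2j+2)/d\big)^{j+1}.$$
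For $j=0$ the first bound is read as 1, and Gaussian concentration yields $\mathbb P(|D^kG(x)|\ge1+\alpha)\le e^{-d\alpha^2/4}$.

For $j\ge1$, take a $1/(2j)$-net of the unit sphere with at most $(5j)^d$ points. The norm of the multilinear map $F_j$ is at most twice its maximum over $j$-tuples from this net. By Gaussian concentration, its expected norm is at most
$$2(2j/d)^{j/2}+2\sqrt{2jd\log(5j)}\,\big((2j+2)/d\big)^{(j+1)/2}\le(Cj/d)^{j/2}.$$
Taylor's series now gives
$$\mathbb E\sup_{|y|\le3R}|D^kG(x+y)-D^kG(x)|\le\sum_{j\ge1}\frac{(3\alpha^2)^j(Cj)^{j/2}}{j!}\le C\alpha^2 .$$
Markov's inequality completes the proof of (17).

Next we build a cutoff. Let $\chi_0=\min\big(1,(\mathrm{dist}(\cdot,\mathcal B)/R-1)_+\big)$. Let $\chi$ be obtained by averaging $\chi_0$ successively $s-1$ times over balls of radius $R/s$. Then $\chi=0$ near $\mathcal B$, and $\chi=1$ at distance more than $3R$ from $\mathcal B$.

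The average of a bounded tensor field $u$ over balls of radius $t$ has derivative $(d/t)\,\mathbb E_e[u(x+te)\otimes e]$, where $e$ is uniform on the sphere. By Bessel's inequality, its norm is at most $(\sqrt d/t)\sup|u|$. Since $|D\chi_0|\le1/R$, we get
$$|D^j\chi|\le R^{-1}(s\sqrt d/R)^{j-1}\le C_sd^{-1/2}\alpha^{-2s}=C_s\alpha^2,\qquad1\le j\le s.$$

Let $V=\alpha^{-1}\sin(\alpha G)$. Then $|V|\le\min(|G|,1/\alpha)$ and $|V-G|\le\alpha^2|G|^3$. Outside $\mathcal B$, the chain rule gives $|D^kV|\le1+C_s\alpha$ for $1\le k\le s$. By Leibniz's rule, $|D^s(\chi V)|\le1+C_s\alpha$ on $\mathbb R^d$. So $U=\chi V/(1+C_s\alpha)$ satisfies (a). Finally, (17) gives $\mathbb E[G^2;\chi\ne1]\le C_s\sqrt\alpha$, and (b) follows. □

**Theorem 3.5 (Asymptotic minimax MISE.)** *Let $M$ be any closed connected Riemannian manifold of dimension $d$, let $s\ge1$ be an integer, and assume (A1). With $Q_n$ defined by (1),*
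$$1-\delta_s(d)\le\liminf_{n\to\infty}\frac{R_n}{Q_n}\le\limsup_{n\to\infty}\frac{R_n}{Q_n}\le1.$$

**Proof**

We multiply $R_n$ and $Q_n$ by $v_g(M)$, so that integrals are taken against $v_g$. Fix $\eta>0$. We work in charts where the metric is within a factor $1+\eta$ of the Euclidean one, and where $f$ varies by at most a factor $1+\eta$. We write $o(1)$ for terms which vanish when $n\to\infty$ and then $\eta\to0$. For a set $A_i$ in such a chart, $|A_i|$ is its Lebesgue measure, $p_i$ is one of its points, and $h_i=h_n(p_i)$.

*Lower bound.* Choose finitely many disjoint closed coordinate cubes $A_i$ which cover all but $\eta$ of the volume. Choose smooth functions $0\le\psi_i\le1$, supported in the interior of $A_i$ and equal to 1 on a fraction $1-\eta$ of it. Take independent pairs $(G^{(i)},U^{(i)})$ from Theorem 3.4 on the cubes $A_i/h_i$, and set
$$G_i(x)=Lh_i^sG^{(i)}(x/h_i),\qquad u_i(x)=(1+\eta)^{-s}Lh_i^s\psi_i(x)U^{(i)}(x/h_i),\qquad r=\sum_iu_i.$$
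By (a), derivatives of $\psi_i$ and Christoffel symbols contribute $O(h_i)$ to $\nabla^su_i$. Thus $|\nabla^su_i|\le(1+\eta)^{-s/2}L+O(h_i)$, and $r\in\mathcal F_s(L)$ for large $n$.

Put $b_i=L^2h_i^{2s}|A_i|$, and let $\|\cdot\|_i$ be the norm of $L^2(A_i,dx)$. By (b),
$$(1-\delta_s(d)-o(1))b_i\le\mathbb E\|u_i\|_i^2\le Cb_i,\qquad\mathbb E\|u_i-G_i\|_i^2\le(\delta_s(d)+o(1))b_i.$$
By (c) and (1), the covariance of $G_i$ has norm
$$\kappa_i\le32L^2h_i^{2s+d}\frac{(2\pi)^d}{\omega_d}\le\frac{32s}d\,\frac{\sigma^2}{nf(p_i)}.$$

If $u_i$ is replaced by 0, the data $\mathcal D$ become independent of $G_i$. Comparing with that experiment bounds the mutual information:
$$I(G_i;\mathcal D)\le\frac n{2\sigma^2}\,\mathbb E\int u_i^2f\,dv_g.$$
Applying (T3) to the posterior and the prior of $G_i$, we obtain
$$\mathbb E\big\|\mathbb E[G_i|\mathcal D]\big\|_i^2\le2\kappa_iI(G_i;\mathcal D)\le(1+o(1))\frac{Cs}db_i.$$
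The Bayes risk on $A_i$ is therefore
$$\begin{aligned}\mathbb E\|u_i\|_i^2-\mathbb E\big\|\mathbb E[u_i|\mathcal D]\big\|_i^2&\ge\mathbb E\|u_i\|_i^2-2\,\mathbb E\|u_i-G_i\|_i^2-2\,\mathbb E\big\|\mathbb E[G_i|\mathcal D]\big\|_i^2\\&\ge\Big(1-3\delta_s(d)-\frac{Cs}d-o(1)\Big)b_i.\end{aligned}$$
Since $\sum b_i=(1+o(1))Q_n/(1+2s/d)$, the lower bound follows after enlarging the constant in $\delta_s(d)$.

*Upper bound.* If $\nabla^sr=0$, then $r$ is a bounded polynomial along each geodesic, hence a constant. By the usual compactness argument, $\mathcal F_s(L)$ is bounded in $W^{s,\infty}(M)$ modulo constants. Subtracting $Y_1$ from the other responses replaces $r$ by a function whose $W^{s,\infty}$ norm has uniformly bounded second moment. All remainders below are at most quadratic in this norm, so we may treat it as bounded.

Let $\tilde r$ be a partitioning estimator based on the first $k=\lceil\sqrt n\rceil$ observations. If its cells shrink slowly enough, then $\mathbb E\|\tilde r-r\|^2\to0$ uniformly.

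Choose a kernel $K$ whose Fourier transform is even, smooth, compactly supported and equal to 1 near 0. We require that $(1-|\xi|^s)_+\le\widehat K(\xi)\le1$ and that
$$\int K^2\le\frac{1+\eta}{(2\pi)^d}\int(1-|\xi|^s)_+^2d\xi=(1+\eta)\frac{2s\beta}d.$$
Write $K_h=h^{-d}K(\cdot/h)$. Partition $M$ into finitely many Borel sets $A_i$, each relatively compact in one of our charts. Let $0\le\psi_i\le1$ be smooth, compactly supported in that chart, and equal to 1 on $A_i$. Let $f_i$ be the Lebesgue density of the design in the chart. For $x\in A_i$, set
$$r_n(x)=K_{h_i}*(\psi_i\tilde r)(x)+\frac1{n-k}\sum_{l>k}K_{h_i}(x-X_l)\frac{\psi_i(X_l)}{f_i(X_l)}\big(Y_l-\tilde r(X_l)\big).$$
Given $\tilde r$, its mean is $K_{h_i}*(\psi_ir)(x)$. With $b_i=L^2h_i^{2s}|A_i|$ as before, its expected integrated variance on $A_i$ is at most
$$(1+o(1))\frac{\sigma^2|A_i|}{nf(p_i)h_i^d}\int K^2\le(1+o(1))\frac{2s}db_i.$$

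To bound the bias, define a tensor-valued kernel $\Theta$ by
$$\widehat\Theta(\xi)=(\widehat K(\xi)-1)\,\frac{(-\mathrm i\xi)^{\otimes s}}{|\xi|^{2s}}.$$
This is a smooth symbol of order $-s$ which vanishes near 0. Hence $\Theta$ is integrable with integral zero. Moreover $|\widehat\Theta|\le1$, and $K_h*u-u=h^s\,\Theta_h*D^su$, with all indices contracted.

Write $D^s(\psi_ir)=\psi_i\nabla^sr+z$, where $z$ is uniformly bounded and uniformly Lipschitz. Then $\Theta_h*z\to0$ uniformly. The part of $\psi_i\nabla^sr$ outside $A_i$ is negligible, because it is bounded and $|\Theta_h|*1_{A_i^c}\to0$ in $L^2(A_i)$. For the part inside $A_i$, we use Plancherel's theorem and $|\nabla^sr|\le L$. The integrated squared bias on $A_i$ is thus at most $(1+o(1))b_i$, uniformly in $r$.

Summing over $i$ gives $R_n\le(1+o(1))(1+2s/d)\sum b_i=(1+o(1))Q_n$. □

**Corollary 3.6** *Assume (A1) and $s=1$. Let $n(z)$ be the least $n$ such that $R_n\le z^2$, and put*
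$$n^*(z)=\frac{\omega_d}{d\,(2\pi)^d}\,\frac{\sigma^2L^d}{z^{d+2}}\Big(\int_Mf^{-2/(d+2)}d\mu\Big)^{(d+2)/2}.$$
*There are absolute constants $c,C>0$ such that, in every dimension,*
$$c\le\liminf_{z\to0}\frac{n(z)}{n^*(z)}\le\limsup_{z\to0}\frac{n(z)}{n^*(z)}\le C.$$

**Proof**

The solution $n$ of $Q_n=z^2$ is
$$\Big(1+\frac2d\Big)^{(d+2)/2}\frac{d^2}{(d+1)(d+2)}\,n^*(z),$$
and the prefactor lies between two absolute constants. If $\liminf R_n/Q_n\ge\theta>0$, then $n(z)$ lies asymptotically between $\theta^{(d+2)/2}$ and 1 times this solution.

For $d$ larger than an absolute $d_0$, Theorem 3.5 allows $\theta=1-C/d$, and $\theta^{(d+2)/2}$ is bounded below. For $d\le d_0$, any $\theta>0$ depending only on $d$ suffices. Such a bound follows from Assouad's lemma [18, Chapter 2], applied to the bumps $\pm\frac L2(h_i-|x-x_l|)_+$ centered on a grid of mesh $2h_i$ in each cube $A_i$. Indeed, by (1), the divergence caused by changing one sign is bounded in terms of $d$ alone. □

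## 4 Concluding remarks

**Remark 4.1** The constant in Theorem 3.5 measures the efficiency of the estimator of [13]. Take $s=2$, a uniform design on $\mathbb R^d/\mathbb Z^d$, and $r(x)=L\cos(2\pi x_1)/(4\pi^2)$. Let $K$ be a nonnegative radial kernel, and put $\tau=h^2d^{-1}\int|u|^2K$. The Gaussian law maximizes entropy for a given variance, so $h^{-d}\int K^2\ge(2\pi e\tau)^{-d/2}$. The leading terms of the MISE in [13, Theorem 3.6] are then at least
$$\frac{L^2\tau^2}8+\frac{\sigma^2}{n(2\pi e\tau)^{d/2}}\ge cL^2\Big(\frac{\sigma^2}{nL^2}\Big)^{4/(d+4)}\ge c\,d^2Q_n.$$
Thus nonnegative kernels attain the optimal rate, but lose a factor of order at least $d^2$ in the constant, whatever the bandwidth.

**Remark 4.2** The quantities $B$ and $\eta$ in Theorem 3.2 come only from the randomness of the design. In the Gaussian white noise model on an isotropy irreducible space, the same proof gives $(1-C/\sqrt d)P_n\le R_n\le P_n$ for Lipschitz functions, for all $n$, $\sigma$ and $L$.

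**Remark 4.3** We do not evaluate the minimax constant in a fixed dimension, and we do not claim that the error terms have optimal order. The absolute constants produced by the proofs are large. The bounds for finite $n$ require $s=1$ and (A2), so a general Stiefel manifold is covered only by Theorem 3.5 and Corollary 3.6. For $s\ge2$, the proof uses the Hilbert–Schmidt norm of $\nabla^sr$. The corresponding constant for the operator norm remains open.

## References

[1] B. Adcock, G. Maier, and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

[2] T. Allard. Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.

[3] J.-F. Angers and P.T. Kim. Multivariate Bayesian function estimation. *Ann. Statist.*, 33:2967–2999, 2005.

[4] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

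[5] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[6] P. Buser. A note on the isoperimetric constant. *Ann. Sci. École Norm. Sup.*, 15:213–230, 1982.

[7] D.L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 99:145–170, 1994.

[8] E. Heintze and H. Karcher. A general comparison theorem with applications to volume estimates for submanifolds. *Ann. Sci. École Norm. Sup.*, 11:451–470, 1978.

[9] A.P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to an exact constant. *Theory Probab. Appl.*, 38:737–743, 1993.

[10] Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

[11] E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, 177:1–43, 2009.

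[12] M. Nussbaum. Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.*, 13:984–997, 1985.

[13] B. Pelletier. Nonparametric regression estimation on closed Riemannian manifolds. *J. Nonparametr. Stat.*, 18:57–67, 2006.

[14] M.S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, 16:120–133, 1980.

[15] C.J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10:1040–1053, 1982.

[16] T. Takahashi. Minimal immersions of Riemannian manifolds. *J. Math. Soc. Japan*, 18:380–385, 1966.

[17] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6:587–600, 1996.

[18] A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
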